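\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\Lone}{\texorpdfstring{$\mathcal{L}_1$}{L1}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\Was}{\mathsf{W}_{2\sfp}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pl}{{\parallel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Wasserstein Bounds for \Lone-DRAC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Lone-DRAC feedback law of Gahlawat, Karumanchi and Hovakimyan keeps the distribution of an uncertain It\^o process within a computable Wasserstein distance of a nominal distribution. It requires a contracting nominal drift, growth and continuity bounds on the coefficients, and explicit conditions on the filter bandwidth and the sampling period. We give a short, self-contained proof of their main theorem, for every moment order that it covers and with radii no larger than theirs. The proof has two lemmas. The first applies It\^o's formula to the squared error plus a cross term with the filter state. The second bounds the sampling error by comparing deterministic kernels. Two misprinted constants in the original conditions are restored to the values that their derivation gives. One is an undefined symbol, and for the other we show that the statement as printed is false. The bounds hold for every solution of the closed loop; we do not address existence or uniqueness.
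\end{abstract}

\section{Introduction}

Consider a plan that is safe for a nominal stochastic model and must be executed on a system whose drift and diffusion are only partly known. Distributionally robust planning can absorb the mismatch, provided that the true state distribution stays in a known Wasserstein ball around the nominal one. The \Lone\ distributionally robust adaptive controller (\Lone-DRAC) of \cite{GKH} is designed to supply such a ball. Its guarantee, \cite[Thm.~4.1]{GKH}, consists of a uniform bound (UB) and a uniform ultimate bound (UUB), each in Wasserstein distance and in probability.

The proof in \cite{GKH} rests on some forty auxiliary results. It substitutes the control, written as a stochastic convolution, into the differential of the squared error. This creates nested and anticipating integrals, which are rearranged and estimated type by type. We keep the filter output as a state variable and include it in the Lyapunov function. The nested integrals then never arise.

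\subsection{Prior art}

\textbf{\emph{(i) \Lone\ adaptive control:}} The architecture and its analysis through an intermediate reference system are developed in \cite{HC}, and for deterministic contracting systems in \cite{LGH}. Ortega and Panteley \cite{OP} view an \Lone\ law as a perturbed linear controller, which is close to our treatment of the estimator.

\textbf{\emph{(ii) Stochastic stability:}} Mean-square contraction bounds with independent noises appear in \cite{PTS}, and their conversion to Wasserstein bounds by an optimal initial coupling in \cite{BS}. Adding a small term to a Lyapunov function to cancel a fast input is the perturbed Lyapunov function method \cite{BP,Ku}. The moment inequality that we use goes back to Zakai \cite{Za}.

\textbf{\emph{(iii) \Lone-DRAC:}} The closest work is \cite{GKH} itself. We retain its division of the radius into two parts, its continuity argument, its formula for the adaptive estimate, its treatment of the drift part of the sampling error, and its use of Markov's inequality. The weight $1/(\omega-2\lambda)$ of our cross term is suggested by the integration by parts in \cite[Prop.~C.2]{GKH}. The later papers \cite{Ha,AH,Kh} apply the theorem. We know of no other proof of it.

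\subsection{Contributions}

\textbf{\emph{(i)}} One It\^o identity (Lemma~\ref{lem:compare}) gives both halves of the error bound. The two bandwidth conditions become one formula evaluated at two lists of numbers.

\textbf{\emph{(ii)}} The noise in the sampling error is a single It\^o integral with an adapted integrand (Lemma~\ref{lem:sample}). No stochastic Fubini theorem is needed.

\textbf{\emph{(iii)}} Our intermediate process evaluates the uncertainties at a constant multiple of the true state. It solves an ordinary differential equation path by path, so it needs no truncation, Markov property or well-posedness theory for stochastic equations.

\textbf{\emph{(iv)}} The resulting Theorem~\ref{thm:main} implies all of \cite[Thm.~4.1]{GKH}, with the two misprints of Remark~\ref{rem:misprints} corrected. Proposition~\ref{prop:counter} shows that the substantive correction cannot be omitted.

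\subsection{Article Organization}

Sections~\ref{sec:setup} and~\ref{sec:design} give the setting, the controller and the design conditions. Section~\ref{sec:analysis} contains the proof. Appendix~\ref{app:constants} compares our constants with those of \cite{GKH}, and Appendix~\ref{app:technical} proves two standard moment estimates. No result of \cite{GKH} is used.

\subsection{Notation}

We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. A horizon $T<\infty$ and an integer $\sfp\ge1$ are fixed, and
\[
\|\cdot\|=\|\cdot\|_{2\sfp},\qquad c=\sqrt{\sfp-1},\qquad c'=\sqrt{\sfp-1/2}.
\]
The Wasserstein distance of order $2\sfp$ is $\Was$. A process $Y$ is \emph{admissible} if it is progressively measurable and $\|\sup_{t\le T}|Y_t|\|<\infty$. A superscript $\bullet$ stands for any of three choices: no superscript, $\pl$, or $\perp$.

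\section{Systems, Assumptions, and Problem Statement}\label{sec:setup}

\subsection{The Systems}

\begin{definition}[Vector Fields]
The known functions are $f(t,x)\in\mathbb R^n$, $g(t)\in\mathbb R^{n\times m}$ and $p(t,x)\in\mathbb R^{n\times d}$. The unknown ones are $\Lambda_\mu(t,x)\in\mathbb R^n$ and $\Lambda_\sigma(t,x)\in\mathbb R^{n\times d}$. All are Borel, and $F_\sigma=p+\Lambda_\sigma$. A continuous $g^\perp(t)$ makes $[\,g\ \ g^\perp]$ invertible, and $\Theta_{ad}(t)$ denotes the first $m$ rows of the inverse. Each $G\in\{p,\Lambda_\mu,\Lambda_\sigma,F_\sigma\}$ splits as $G=gG^\pl+g^\perp G^\perp$, with $G^\pl=\Theta_{ad}G$.
\end{definition}

\begin{definition}[Processes]
Let $B=(W,W^\star)$ be a $2d$-dimensional Brownian motion on a filtered probability space. For a continuous adapted process $y$, set
\[
d\Sigma^\bullet_t[y]=\Lambda^\bullet_\mu(t,y_t)\,dt+F^\bullet_\sigma(t,y_t)\,dW_t .
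\]
The \emph{true} and \emph{nominal} processes are any continuous adapted solutions of
\begin{align}
dX_t&=\big(f(t,X_t)+g(t)U_t\big)dt+d\Sigma_t[X], & X_0&=x_0\sim\xi_0,\label{eq:true}\\
dX^\star_t&=f(t,X^\star_t)\,dt+p(t,X^\star_t)\,dW^\star_t, & X^\star_0&=x_0^\star\sim\xi_0^\star,\label{eq:nominal}
\end{align}
where $U$ is the feedback of Section~\ref{sec:architecture}. Their laws at time $t$ are $\mathbb X_t$ and $\mathbb X^\star_t$.
\end{definition}

This includes the strong solutions considered in \cite{GKH}.

\subsection{Assumptions}

\begin{assumption}[Nominal System]\label{as:nominal}
The drift $f$ is locally Lipschitz in $x$, uniformly in $t$, and $g$ is $C^1$. For all $t$ and $x$,
\begin{gather*}
|f(t,x)|\le\Delta_f(1+|x|),\qquad |p^\bullet|\le\Delta^\bullet_p,\qquad \|X^\star_t\|\le\Delta_\star,\\
|g|\le\Delta_g,\qquad|\dot g|\le\Delta_{\dot g},\qquad|g^\perp|\le\Delta_g^\perp,\qquad|\Theta_{ad}|\le\Delta_\Theta .
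\end{gather*}
\end{assumption}

\begin{assumption}[Contraction]\label{as:contraction}
There is $\lambda>0$ such that $\ip{x-y}{f(t,x)-f(t,y)}\le-\lambda|x-y|^2$ for all $t,x,y$.
\end{assumption}

\begin{assumption}[True System]\label{as:true}
For all $s,t,x,y$,
\begin{align*}
|\Lambda^\bullet_\mu(t,x)|&\le\Delta^\bullet_\mu(1+|x|), &
|\Lambda^\bullet_\mu(t,x)-\Lambda^\bullet_\mu(s,y)|&\le\hat L^\bullet_\mu|t-s|+L^\bullet_\mu|x-y|,\\
|\Lambda^\bullet_\sigma(t,x)|&\le\Delta^\bullet_\sigma(1+|x|^{1/2}), &
|F^\bullet_\sigma(t,x)-F^\bullet_\sigma(s,y)|&\le\hat L^\bullet_F|t-s|+L^\bullet_F|x-y|^{1/2}.
\end{align*}
\end{assumption}

\begin{remark}\label{rem:assumptions}
The assumptions of \cite[Sec.~2.2]{GKH} imply these for each $\sfp\in\{1,\dots,\sfp^\star\}$, where $\sfp^\star$ is the moment order assumed there. The constants are the same, with $L_F^\bullet=L_p^\bullet+L_\sigma^\bullet$ and $\hat L_F^\bullet=\hat L_p^\bullet+\hat L_\sigma^\bullet$. In particular, the logarithmic norm condition of \cite{GKH} says that $\ip{z}{\nabla_xf\,z}\le-\lambda|z|^2$, and integrating along a segment gives Assumption~\ref{as:contraction}.
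\end{remark}

By the inequalities of Minkowski and Jensen, $\|Y\|\le z$ implies
\begin{equation}\label{eq:envelope}
\|\Lambda_\mu^\bullet(t,Y)\|\le\cM^\bullet(z)\doteq\Delta_\mu^\bullet(1+z),\qquad
\|F_\sigma^\bullet(t,Y)\|\le\cS^\bullet(z)\doteq\Delta_p^\bullet+\Delta_\sigma^\bullet(1+\sqrt z).
\end{equation}

\subsection{Problem Statement}

We seek a bound on $\Was(\mathbb X_t,\mathbb X_t^\star)$ that is known in advance, does not depend on $T$, and decreases as the initial error is forgotten. We also seek the corresponding tail bounds for $|X_t-X_t^\star|$. All of these will follow from one estimate of $\|X_t-X_t^\star\|$.

\section{\Lone-DRAC Control: Design}\label{sec:design}

\subsection{Architecture and Definition}\label{sec:architecture}

The controller of \cite{GKH} has a bandwidth $\omega>0$, a sampling period $T_s>0$ and a predictor gain $\lambda_s>0$. With $t_i=iT_s$ and $I_i=[t_i,t_{i+1})$, it is given by
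\begin{gather*}
d\hat X_t=\big(-\lambda_s\tilde X_t+f(t,X_t)+g(t)U_t+\hat\Lambda_t\big)dt,\qquad \tilde X=\hat X-X,\qquad\hat X_0=x_0,\\
\hat\Lambda_t=\frac{\lambda_s\tilde X_{t_i}}{1-e^{\lambda_sT_s}},\qquad
\hat\Lambda^\pl_t=\Theta_{ad}(t_i)\hat\Lambda_t\quad(t\in I_i),\qquad
U_t=-\int_0^t\omega e^{-\omega(t-s)}\hat\Lambda^\pl_s\,ds .
\end{gather*}

The predictor can be eliminated. Put $\theta=e^{-\lambda_sT_s}$. Since $d\tilde X=(-\lambda_s\tilde X+\hat\Lambda)dt-d\Sigma[X]$,
\[
\tilde X_{t_{i+1}}=\theta\tilde X_{t_i}+\frac{1-\theta}{\lambda_s}\hat\Lambda_{t_i}-\int_{I_i}e^{-\lambda_s(t_{i+1}-s)}d\Sigma_s[X],
\]
and the first two terms cancel. Let $\bar s$ be the first sampling time strictly after $s$. Then $\hat\Lambda^\pl=0$ on $I_0$, and
\begin{equation}\label{eq:estimate}
\hat\Lambda^\pl_t=\Theta_{ad}(t_i)\int_{I_{i-1}}w(s)\,d\Sigma_s[X]\quad(t\in I_i,\ i\ge1),\qquad
w(s)=\frac{\lambda_se^{-\lambda_s(\bar s-s)}}{e^{\lambda_sT_s}-1}.
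\end{equation}

We shall compare $U$ with the \emph{ideal filter output} along a process $y$,
\begin{equation}\label{eq:ideal}
du_t[y]=-\omega u_t[y]\,dt-\omega\,d\Sigma_t^\pl[y],\qquad u_0[y]=0 .
\end{equation}
The \emph{reference process} $X^r$ of \cite{GKH} solves \eqref{eq:true} with $u[X^r]$ in place of $U$.

\subsection{\Lone-DRAC Parameters}\label{sec:parameters}

As in \cite{GKH}, we need $\kappa\doteq|\omega-2\lambda|>0$. For a list $v=(\rho,D,M^\bullet,S^\bullet)$ of eight nonnegative numbers, define
\[
A^\bullet=M^\bullet+c\sqrt\lambda\,S^\bullet,\qquad N=M^\pl+c'\sqrt\omega\,S^\pl,\qquad\eta=\Delta_gN/\kappa,
\]
\begin{equation}\label{eq:Phi}
\Phi(v)=2\rho\eta+\frac{\frac12S^2+\rho A^\perp+\eta(D+A+\Delta_gN)}{\lambda}
+\frac{2\lambda\Delta_g\rho A^\pl+\Delta_{\dot g}\rho N+\omega\Delta_gSS^\pl}{\lambda\kappa}.
\end{equation}
Given radii $\varrho_r,\varrho_a>0$, put $R=\varrho_r+\Delta_\star$ and $R'=R+\varrho_a$. We use the following two lists.
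\[
\begin{array}{lll}
\toprule
 & v_r & v_a\\
\midrule
\rho & \varrho_r & \varrho_a\\
D & \Delta_f(2+R+\Delta_\star) & \Delta_f(2+R+R')\\
M,\ M^\pl\quad & \cM(R),\ \ \cM^\pl(R) & L_\mu\varrho_a,\ \ L_\mu^\pl\varrho_a\\
M^\perp & \Delta_g^\perp\cM^\perp(R) & \Delta_g^\perp L_\mu^\perp\varrho_a\\
S,\ S^\pl & (\cS(R)^2+\Delta_p^2)^{1/2},\ \ \cS^\pl(R)\qquad & L_F\sqrt{\varrho_a},\ \ L_F^\pl\sqrt{\varrho_a}\\
S^\perp & \Delta_g^\perp\cS^\perp(R)+\Delta_p & \Delta_g^\perp L_F^\perp\sqrt{\varrho_a}\\
\bottomrule
\end{array}
\]
If $f$ is globally $L_f$-Lipschitz in $x$, one may instead take $D=L_f\rho$ in both lists.

\subsubsection{Filter Bandwidth}

Let $\alpha$ be either $\Was(\xi_0,\xi_0^\star)$ or $\|x_0-x_0^\star\|$. The first design condition is
\begin{equation}\label{eq:bandwidth}
\alpha^2+\Phi(v_r)<\varrho_r^2 .
\end{equation}

\subsubsection{Sampling Period}

Define
\begin{gather*}
k_0(z)=\frac{\lambda_s}{\omega}\,\frac{e^{\omega T_s}-1}{e^{\lambda_sT_s}-1}\,e^{(\omega-\lambda_s)z},\\
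\gamma_1=\Big(\lambda_s\frac{1+\theta}{1-\theta}\Big)^{1/2},\qquad
\gamma_2=\max_{[0,T_s]}k_0,\qquad\gamma_2'=\max_{[0,T_s]}|1-k_0|.
\end{gather*}
These are the constants with the same names in \cite{GKH}. With $\cM^\bullet$ and $\cS^\bullet$ evaluated at $R'$, let
\begin{equation}\label{eq:epsilons}
\begin{aligned}
\Delta_X&=T_s\big[\Delta_f(1+R')+\cM+\theta\Delta_g\Delta_\Theta(\cM+c'\gamma_1\cS)\big]+c'\sqrt{2T_s}\,\cS,\\
\epsilon_\mu&=(\hat L_\mu^\pl+\theta\Delta_\Theta\hat L_\mu)T_s+(L_\mu^\pl+\theta\Delta_\Theta L_\mu)\Delta_X+(1-\theta)\cM^\pl,\\
\epsilon_\sigma&=c'\sqrt\omega\Big[(\hat L_F^\pl+\gamma_2\Delta_\Theta\hat L_F)T_s+\big(\gamma_2'+\sqrt{1-e^{-4\omega T_s}}\big)\cS^\pl\Big],\\
\epsilon_0&=\epsilon_\mu+\epsilon_\sigma,\qquad\epsilon_1=(e^{\omega T_s}-1)\cM^\pl .
\end{aligned}
\end{equation}
The second design condition is
\begin{equation}\label{eq:sampling}
\Phi(v_a)+\Psi(v_a)<\varrho_a^2,\qquad
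\Psi(v)\doteq\Delta_g(\rho+\eta)\Big(\frac{\epsilon_0}{\lambda}+\frac{2\epsilon_1}{\max\{\omega,2\lambda\}}\Big).
\end{equation}

\begin{remark}[Feasibility]
Suppose that $\lambda>\Delta_g^\perp\max\{\Delta_\mu^\perp,L_\mu^\perp\}$, as in \cite{GKH}. As $\omega\to\infty$, $\lambda\Phi(v_r)$ tends to $\Delta_g^\perp\Delta_\mu^\perp\varrho_r^2+O(\varrho_r^{3/2})$ and $\lambda\Phi(v_a)$ tends to $\Delta_g^\perp L_\mu^\perp\varrho_a^2+O(\varrho_a^{3/2})$, for large radii. Also $\Psi(v_a)\to0$ as $T_s\downarrow0$. Both conditions can therefore be met by choosing the radii, then $\omega$, then $T_s$.
\end{remark}

\begin{remark}[Two misprints]\label{rem:misprints}
We read the constants of \cite[App.~A.2]{GKH} with two corrections.
\begin{enumerate}
\item[(a)] The undefined symbol $\widehat\Delta_6$ in $\Delta_{\odot_4}$ means $\widehat\Delta_5$.
\item[(b)] The first term of $\Delta_{\mu_3}$ is $\gamma_\mu\bar\Delta_3$, and not $T_s\gamma_\mu\bar\Delta_3$.
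\end{enumerate}
Both are the values produced by the computations at the end of \cite[App.~D]{GKH}.
\end{remark}

\section{\Lone-DRAC Control: Analysis}\label{sec:analysis}

Every quantitative estimate of a stochastic integral below is an instance of Lemma~\ref{lem:zakai}:
\begin{equation}\label{eq:zakai}
\Big\|\int_0^tJ_s\,dB_s\Big\|_q^2\le(q-1)\int_0^t\|J_s\|_q^2\,ds,\qquad q\ge2 .
\end{equation}

\subsection{Performance Analysis: The Filter}

\begin{lemma}\label{lem:compare}
Let $E,u,\phi,\varepsilon,b,b^\pl,\sigma,\sigma^\pl$ be admissible processes with $u_0=0$, $\ip{E}{\phi}\le-\lambda|E|^2$ and
\[
dE=(\phi+gu+g\varepsilon+b)\,dt+\sigma\,dB,\qquad
du=-\omega u\,dt-\omega(b^\pl dt+\sigma^\pl dB).
\]
Put $b^\perp=b-gb^\pl$ and $\sigma^\perp=\sigma-g\sigma^\pl$. Suppose that, for a list $v$ and some numbers $\epsilon_0,\epsilon_1\ge0$,
\[
\|E_t\|\le\rho,\quad\|\phi_t\|\le D,\quad\|b_t^\bullet\|\le M^\bullet,\quad\|\sigma_t^\bullet\|\le S^\bullet,\quad
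\|\varepsilon_t\|\le\epsilon_0+\epsilon_1e^{-\omega t}
\]
on a deterministic interval $[0,\tau]\subseteq[0,T]$. Then, with $\Psi$ formed from these $\epsilon_0,\epsilon_1$,
\[
\|E_t\|^2\le e^{-2\lambda t}\|E_0\|^2+\Phi(v)+\Psi(v),\qquad t\in[0,\tau].
\]
\end{lemma}

\begin{proof}
Set
\[
K=\omega-2\lambda,\qquad V=gu/K,\qquad Q=|E|^2+2\ip EV .
\]
Since $u_t=-\int_0^t\omega e^{-\omega(t-s)}(b^\pl ds+\sigma^\pl dB)$, inequality \eqref{eq:zakai} gives $\|u_t\|\le N$ and $\|V_t\|\le\eta$. Moreover,
\[
dV=\big(\tfrac1K\dot gu-\omega V\big)dt-\tfrac\omega Kg(b^\pl dt+\sigma^\pl dB).
\]
It\^o's formula, together with $gu=KV$ and $1-\omega/K=-2\lambda/K$, yields
\begin{equation}\label{eq:identity}
dQ+2\lambda Q\,dt=2\ip{E}{\phi+\lambda E}\,dt+2(K-\omega+2\lambda)\ip EV\,dt+2H\,dt+2J\,dB,
\end{equation}
where
\begin{align*}
H&=\ip{E}{b^\perp-\tfrac{2\lambda}Kgb^\pl+\tfrac1K\dot gu}+\ip{V}{\phi+b+gu}
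+\tfrac12|\sigma|^2-\tfrac\omega K\ip{\sigma}{g\sigma^\pl}+\ip{E+V}{g\varepsilon},\\
J&=E^\top\big(\sigma^\perp-\tfrac{2\lambda}Kg\sigma^\pl\big)+V^\top\sigma .
\end{align*}
The first term on the right of \eqref{eq:identity} is nonpositive, and the second is zero. As $Q_0=|E_0|^2$, we obtain
\begin{equation}\label{eq:integrated}
|E_t|^2\le e^{-2\lambda t}|E_0|^2+2|E_t||V_t|+2\int_0^te^{-2\lambda(t-s)}(H_s\,ds+J_s\,dB_s).
\end{equation}
The Cauchy--Schwarz inequality, applied to each term, gives
\begin{align*}
\|H_s\|_\sfp&\le h_0+\Delta_g(\rho+\eta)(\epsilon_0+\epsilon_1e^{-\omega s}),\\
h_0&\doteq\rho\Big(M^\perp+\frac{2\lambda\Delta_gM^\pl+\Delta_{\dot g}N}{\kappa}\Big)+\eta(D+M+\Delta_gN)+\frac{S^2}2+\frac{\omega\Delta_gSS^\pl}{\kappa},\\
\|J_s\|_\sfp&\le j_0\doteq\rho\Big(S^\perp+\frac{2\lambda\Delta_gS^\pl}{\kappa}\Big)+\eta S .
\end{align*}
If $\sfp\ge2$, take $L_\sfp$ norms in \eqref{eq:integrated}. By \eqref{eq:zakai}, the stochastic term contributes at most $cj_0/\sqrt\lambda$. If $\sfp=1$, take expectations. The stochastic term then has mean zero, because $\sup_s|J_s|$ is integrable, and $c=0$. Finally, $\int_0^te^{-2\lambda(t-s)-\omega s}ds\le1/\max\{\omega,2\lambda\}$. In both cases, therefore,
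\[
\|E_t\|^2\le e^{-2\lambda t}\|E_0\|^2+\Big(2\rho\eta+\frac{h_0}\lambda+\frac{cj_0}{\sqrt\lambda}\Big)+\Psi(v),
\]
and the expression in parentheses is $\Phi(v)$.
\end{proof}

\subsection{Performance Analysis: True (Uncertain) Process}

We first show that the implemented control is close to the ideal filter output.

\begin{lemma}\label{lem:sample}
Let Assumptions~\ref{as:nominal} and~\ref{as:true} hold. If $X$ is admissible and $\|X_t\|\le R'$ on $[0,\tau]$, then $\|U_t-u_t[X]\|\le\epsilon_0+\epsilon_1e^{-\omega t}$ on $[0,\tau]$, with $\epsilon_0,\epsilon_1$ as in \eqref{eq:epsilons}.
\end{lemma}

\begin{proof}
Evaluate $\cM^\bullet$ and $\cS^\bullet$ at $R'$. On each sampling interval, $\int w=\theta$ and $\int w^2=\theta^2\gamma_1^2/2$. Hence \eqref{eq:estimate} and \eqref{eq:zakai} give
\[
\|U_t\|\le\sup_{s\le t}\|\hat\Lambda_s^\pl\|\le\theta\Delta_\Theta(\cM+c'\gamma_1\cS).
\]
Then \eqref{eq:true} and \eqref{eq:zakai} give $\|X_s-X_{s'}\|\le\Delta_X$ for $s,s'\le\tau$ with $|s-s'|\le T_s$. Now insert \eqref{eq:estimate} into
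\[
U_t-u_t[X]=\int_0^t\omega e^{-\omega(t-s)}\big(d\Sigma_s^\pl[X]-\hat\Lambda_s^\pl\,ds\big),
\]
and separate the terms containing $\Lambda_\mu$ from those containing $F_\sigma$.

\emph{Drift terms.} Write $\Lambda^\bullet_s=\Lambda^\bullet_\mu(s,X_s)$. The interval $I_0$ contributes at most $\cM^\pl\int_0^{T_s}\omega e^{-\omega(t-s)}ds=\epsilon_1e^{-\omega t}$. For $s\in I_i$ with $i\ge1$, the quantity being filtered is
\[
\Lambda_s^\pl-\Theta_{ad}(t_i)\int_{I_{i-1}}w(z)\Lambda_z\,dz
=(\Lambda_s^\pl-\Lambda_{t_i}^\pl)+(1-\theta)\Lambda_{t_i}^\pl+\Theta_{ad}(t_i)\int_{I_{i-1}}w(z)(\Lambda_{t_i}-\Lambda_z)\,dz .
\]
Its norm is at most $\epsilon_\mu$ by Assumption~\ref{as:true}. The filter kernel has mass at most one, so these intervals together contribute at most $\epsilon_\mu$.

\emph{Diffusion terms.} The process $\hat\Lambda^\pl$ is constant on each $I_i$. Thus, for fixed $t$, these terms form a finite sum of It\^o integrals with deterministic weights. The sum is
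\begin{equation}\label{eq:noise}
\int_0^t\omega e^{-\omega(t-s)}\big[F_\sigma^\pl(s,X_s)-k(s)\Theta_{ad}(\bar s)F_\sigma(s,X_s)\big]dW_s,
\end{equation}
where $k(s)=w(s)\int_{[\bar s,\bar s+T_s]\cap[0,t]}e^{\omega(z-s)}dz$. We have $0\le k(s)\le k_0(\bar s-s)$, with equality on the right when $s\le t-2T_s$. Hence $k\le\gamma_2$ and $|1-k|\le\gamma_2'+\mathbf 1_{\{s>t-2T_s\}}$. With the state argument fixed at $X_s$, the bracket in \eqref{eq:noise} equals
\[
\big(F_\sigma^\pl(s)-F_\sigma^\pl(\bar s)\big)+(1-k)F_\sigma^\pl(\bar s)+k\,\Theta_{ad}(\bar s)\big(F_\sigma(\bar s)-F_\sigma(s)\big).
\]
Its norm is at most $(\hat L_F^\pl+\gamma_2\Delta_\Theta\hat L_F)T_s+(\gamma_2'+\mathbf 1_{\{s>t-2T_s\}})\cS^\pl$. The squared filter kernel has mass at most $\omega/2$, of which at most $(1-e^{-4\omega T_s})\omega/2$ lies in $\{s>t-2T_s\}$. By \eqref{eq:zakai} and the triangle inequality in $L_2(ds)$, the norm of \eqref{eq:noise} is at most $\epsilon_\sigma$.
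\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:nominal}--\ref{as:true} hold, let $\omega\ne2\lambda$, and suppose that \eqref{eq:bandwidth} and \eqref{eq:sampling} hold. Put
\[
\varrho=\varrho_r+\varrho_a,\qquad
\hat\varrho(t)=\big(e^{-2\lambda t}\alpha^2+\Phi(v_r)\big)^{1/2}+\varrho_a<\varrho ,
\]
and let $\hat t\in(0,T)$. Every solution of \eqref{eq:true}--\eqref{eq:nominal} has the following properties.
\begin{enumerate}
\item[(a)] If $\alpha=\Was(\xi_0,\xi_0^\star)$, then
\begin{align*}
\Was(\mathbb X_t,\mathbb X_t^\star)&<\varrho, && t\in[0,T], &&\text{(Distributional UB)}\\
\Was(\mathbb X_t,\mathbb X_t^\star)&<\hat\varrho(\hat t), && t\in[\hat t,T]. &&\text{(Distributional UUB)}
\end{align*}
\item[(b)] If $\alpha=\|x_0-x_0^\star\|$ and $\delta=e^{-2\sfp}$, then
\begin{align*}
\mathbb P\big(|X_t-X_t^\star|\ge e\varrho\big)&<\delta, && t\in[0,T], &&\text{(Pathwise UB)}\\
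\mathbb P\big(|X_t-X_t^\star|\ge e\hat\varrho(\hat t)\big)&<\delta, && t\in[\hat t,T]. &&\text{(Pathwise UUB)}
\end{align*}
\end{enumerate}
The same bounds hold with any reference process $X^r$ in place of $X$.
\end{theorem}

\begin{proof}
First let $\alpha=\|x_0-x_0^\star\|$. We claim that
\begin{equation}\label{eq:goal}
\|X_t-X_t^\star\|<\hat\varrho(t),\qquad t\in[0,T].
\end{equation}
Both initial states lie in $L_{2\sfp}$, so $X$, $U$ and $X^\star$ are admissible by Lemma~\ref{lem:moments}.

\emph{The intermediate process.} Set $y=(R/R')X$, and define $\bar X$ by
\[
d\bar X_t=\big(f(t,\bar X_t)+g(t)u_t[y]\big)dt+d\Sigma_t[y],\qquad\bar X_0=x_0 .
\]
The forcing $G_t=\int_0^t(gu_s[y]\,ds+d\Sigma_s[y])$ is a given continuous admissible process, and $z=\bar X-G$ solves $\dot z=f(t,z+G_t)$. By Assumption~\ref{as:nominal}, this equation has a unique global solution on each path. The solution is adapted, and it is admissible by Gronwall's inequality.

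\emph{Two uses of Lemma~\ref{lem:compare}.} Let $[0,\tau]\subseteq[0,T]$ be the largest interval on which
\begin{equation}\label{eq:bootstrap}
\|\bar X_t-X_t^\star\|\le\varrho_r,\qquad\|X_t-\bar X_t\|\le\varrho_a .
\end{equation}
It exists because both norms are continuous in $t$, by dominated convergence, and \eqref{eq:bootstrap} holds at $t=0$. On $[0,\tau]$ we have $\|\bar X_t\|\le R$ and $\|X_t\|\le R'$. The choice of $y$ then gives
\[
\|y_t\|\le R,\qquad\|X_t-y_t\|\le\varrho_a .
\]
Both errors have the form required by Lemma~\ref{lem:compare}, with the following data.
\[
\begin{array}{lll}
\toprule
E & \bar X-X^\star & X-\bar X\\
\midrule
\phi & f(\bar X)-f(X^\star) & f(X)-f(\bar X)\\
u & u[y] & u[X]-u[y]\\
\varepsilon & 0 & U-u[X]\\
b & \Lambda_\mu(y) & \Lambda_\mu(X)-\Lambda_\mu(y)\\
b^\pl & \Lambda_\mu^\pl(y) & \Lambda_\mu^\pl(X)-\Lambda_\mu^\pl(y)\\
\sigma & [\,F_\sigma(y),\ -p(X^\star)\,]\qquad & [\,F_\sigma(X)-F_\sigma(y),\ 0\,]\\
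\sigma^\pl\quad & [\,F_\sigma^\pl(y),\ 0\,] & [\,F_\sigma^\pl(X)-F_\sigma^\pl(y),\ 0\,]\\
\bottomrule
\end{array}
\]
Assumption~\ref{as:contraction} gives $\ip E\phi\le-\lambda|E|^2$ in both cases. On $[0,\tau]$, the data for $\bar X-X^\star$ obey the bounds $v_r$, by Assumption~\ref{as:nominal} and \eqref{eq:envelope}. The data for $X-\bar X$ obey the bounds $v_a$, by Assumptions~\ref{as:nominal} and~\ref{as:true}, and Lemma~\ref{lem:sample} bounds $\varepsilon$. Hence, for $t\in[0,\tau]$,
\[
\|\bar X_t-X_t^\star\|^2\le e^{-2\lambda t}\alpha^2+\Phi(v_r)<\varrho_r^2,\qquad
\|X_t-\bar X_t\|^2\le\Phi(v_a)+\Psi(v_a)<\varrho_a^2 .
\]
So both inequalities in \eqref{eq:bootstrap} are strict at $\tau$, and continuity forces $\tau=T$. The triangle inequality gives \eqref{eq:goal}.

For a reference process, take $y=\bar X=X^r$ and run the same argument with the error $\bar X-X^\star$ alone. This gives \eqref{eq:goal} for $X^r$.

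\emph{The four bounds.} The function $\hat\varrho$ is nonincreasing and less than $\varrho$. If $\|Y\|<z$, Markov's inequality gives $\mathbb P(|Y|\ge ez)<e^{-2\sfp}$. Thus \eqref{eq:goal} proves (b).

For (a), take a coupling of $\xi_0$ and $\xi_0^\star$ that attains $\Was(\xi_0,\xi_0^\star)$; one exists by \cite[Thm.~4.1]{Vi}. Draw $(x_0,x_0^\star)$ from it. Then draw $(X,W)$ and $(X^\star,W^\star)$ independently from their conditional laws given these initial values. Each pair keeps its law and so solves its equation. By conditional independence, $(W,W^\star)$ is a Brownian motion in the joint filtration. Now $\|x_0-x_0^\star\|=\Was(\xi_0,\xi_0^\star)$, so \eqref{eq:goal} applies and gives $\Was(\mathbb X_t,\mathbb X_t^\star)\le\|X_t-X_t^\star\|<\hat\varrho(t)$.
\end{proof}

\begin{corollary}
Theorem~4.1 of \cite{GKH} holds, with its constants read as in Remark~\ref{rem:misprints}.
\end{corollary}

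\begin{proof}
By Remark~\ref{rem:assumptions} and Proposition~\ref{prop:constants}, its hypotheses imply those of Theorem~\ref{thm:main} with the same $\varrho_r,\varrho_a$, and its ultimate radius lies in $[\hat\varrho(\hat t),\varrho)$. Its requirement $\log\sqrt{1/\delta}=\sfp$ means $\delta=e^{-2\sfp}$. Its distributional UUB is printed for the law of $X^r$, whereas its problem statement asks for the law of $X$. Theorem~\ref{thm:main} covers both.
\end{proof}

\subsection{Discussion}

\emph{The cross term.} Equation \eqref{eq:ideal} says that $u\,dt+d\Sigma^\pl=-du/\omega$. The part of the matched uncertainty that the filter leaves uncancelled is therefore the differential of a process of size $O(\omega^{-1/2})$. The term $2\ip EV$ absorbs this differential, which is why a single application of It\^o's formula suffices.

\emph{A single radius.} The process $\bar X$ serves only to recover the two radii of \cite{GKH}. Suppose instead that $\alpha^2+\Phi(v_r)+\Psi(v_r)<\varrho_r^2$, where $\alpha=\|x_0-x_0^\star\|$ and $R'=R$ in \eqref{eq:epsilons}. Applying Lemma~\ref{lem:compare} once, with $E=X-X^\star$, $y=X$ and $\varepsilon=U-u[X]$, gives $\|X_t-X_t^\star\|<\varrho_r$ by the same continuity argument.

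\section{Conclusion}

Under contraction of the nominal drift and the stated regularity and design conditions, the \Lone-DRAC bounds follow from the identity \eqref{eq:identity}, a kernel estimate for the sampling error, and continuity in time. The proof covers every moment order, bandwidth and sampling period allowed by the corrected conditions of \cite{GKH}, and it applies to any solution of the closed loop.

\appendix
\section*{Appendices}

\section{Constants}\label{app:constants}

This appendix is not needed for Theorem~\ref{thm:main}. Symbols that we have not defined are those of \cite[Sec.~3.2 and App.~A]{GKH}. Put
\[
\chi_r=\frac{\Delta_g^\perp\Delta_\mu^\perp}{\lambda},\qquad
\chi_a=\frac{\Delta_g^\perp L_\mu^\perp}{\lambda},\qquad
\bar\Phi_j=\chi_j\varrho_j^2+\Gamma_j+\frac{\Theta_j}{\kappa}\quad(j=r,a).
\]
The bandwidth and sampling conditions of \cite{GKH} include
\begin{equation}\label{eq:original}
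\alpha^2+\bar\Phi_r<\varrho_r^2,\qquad
\bar\Phi_a+\Upsilon_{a_1}+\Upsilon_{a_2}+\Upsilon_{a_3}\le\varrho_a^2 .
\end{equation}
The ultimate radius there is $(e^{-2\lambda\hat t}\alpha^2+\bar\Phi_r)^{1/2}+\varrho_a$.

\subsection{Comparison of the Design Conditions}

\begin{proposition}\label{prop:constants}
With the corrections of Remark~\ref{rem:misprints}, we have $\Phi(v_j)\le\bar\Phi_j$ for $j=r,a$, and $\Psi(v_a)\le\Upsilon_{a_2}+\Upsilon_{a_3}$. Since $\Upsilon_{a_1}>0$, \eqref{eq:original} implies \eqref{eq:bandwidth} and \eqref{eq:sampling}.
\end{proposition}

\begin{proof}
The moment constants of \cite{GKH} satisfy
\[
\mathfrak p=\sqrt{\sfp(\sfp-1)/2}\ge c,\qquad
\mathfrak p'=\sqrt{\sfp(2\sfp-1)/2}\ge c',\qquad
\mathfrak p''=\sqrt{\sfp(4\sfp-1)}\ge c'.
\]
Take $D=L_f\rho$ exactly when the optional global Lipschitz assumption of \cite{GKH} is in force.

\emph{Bandwidth.} Use the entries of $v_j$. Let $\bar S=\cS(R)+\Delta_p$ if $j=r$ and $\bar S=S$ if $j=a$, so that $\bar S\ge S$. Set
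\[
P=\big[\Delta_g(D+M+\mathfrak p\sqrt\lambda\,\bar S)+\Delta_{\dot g}\rho\big]/\lambda .
\]
The definitions of the constants $\widehat\Delta$ say that
\[
\sqrt\lambda\,P=
\begin{cases}
\widehat\Delta_1^r+\widehat\Delta_2^r\sqrt R+\widehat\Delta_3^rR+\widehat\Delta_4^r\varrho_r, & j=r,\\
\widehat\Delta_1+\widehat\Delta_2\sqrt{\varrho_a}+\widehat\Delta_3(R+R')+\widehat\Delta_4\varrho_a, & j=a.
\end{cases}
\]
The remaining constants are the coefficients obtained by multiplying out the right sides of
\begin{align*}
\Theta_j&=M^\pl\Big(P+4\Delta_g\rho+\frac{\Delta_g^2M^\pl}{\lambda}\Big)+2\mathfrak p\sqrt\lambda\,\Delta_g\rho S^\pl\\
&\qquad+\mathfrak p'\sqrt\omega\,S^\pl\Big(P+2\Delta_g\rho+\frac{2\Delta_g^2M^\pl}{\lambda}\Big),\\
\chi_j\rho^2+\Gamma_j&\ge\frac{\frac12S^2+\rho(M^\perp+\mathfrak p\sqrt\lambda\,S^\perp)}{\lambda}
+\frac{\omega\Delta_gS^\pl}{\lambda\kappa}\big(\sqrt m\,\bar S+(\mathfrak p')^2\Delta_gS^\pl\big).
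\end{align*}
The last line is an equality for $j=a$. For $j=r$, the only difference is that $\Gamma_r$ multiplies $\Delta^r_{\otimes_1}$ by $R^{3/2}$ in place of the smaller $\varrho_r\sqrt R$. Now decrease $\mathfrak p,\mathfrak p',\bar S,\sqrt m$ to $c,c',S,1$, in $P$ as well. This gives
\[
\bar\Phi_j\ge\frac{\frac12S^2+\rho A^\perp}{\lambda}
+\frac1\kappa\Big[N(P+2\Delta_g\rho)+2\Delta_g\rho A^\pl+\frac{\Delta_g^2N^2+\omega\Delta_gSS^\pl}{\lambda}\Big]=\Phi(v_j).
\]

\emph{Sampling.} For the list $v_a$, let $\bar\eta=\Delta_g(M^\pl+\mathfrak p'\sqrt\omega\,S^\pl)/\kappa\ge\eta$. Then $\sqrt\omega\,\mathring\Upsilon=\kappa\Delta_g\bar\eta$ and $\Upsilon_3'=\epsilon_1$, so
\[
\Upsilon_{a_2}=\frac{\Delta_g(\varrho_a+\bar\eta)}{\lambda}\big(\Upsilon_1'+\sqrt\omega\,\Upsilon_2'\big),\qquad
\Upsilon_{a_3}=\Delta_g\Big(\frac{2\varrho_a}{\kappa}+\frac{\bar\eta}{\lambda}\Big)\epsilon_1 .
\]
Both $\kappa$ and $2\lambda$ are at most $\max\{\omega,2\lambda\}$, so $\Upsilon_{a_3}$ dominates the $\epsilon_1$ term of $\Psi(v_a)$. It remains to show that $\Upsilon_1'+\sqrt\omega\,\Upsilon_2'\ge\epsilon_0$. By definition $\Upsilon_2'=\gamma''\cS^\pl(R')$. Dropping nonnegative terms and using Remark~\ref{rem:misprints}(b), we get
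\[
\Upsilon_1'\ge T_s\widehat\gamma_\mu+\gamma_\mu\big(\bar\Delta_1+\bar\Delta_2\sqrt{R'}+\bar\Delta_3R'\big)+(1-\theta)\cM^\pl(R')+\mathfrak p'\sqrt\omega\,T_s\widehat\gamma_\sigma,
\]
where
\[
\gamma_\mu=L_\mu^\pl+\gamma_2\Delta_\Theta L_\mu,\qquad
\widehat\gamma_\mu=\hat L_\mu^\pl+\gamma_2\Delta_\Theta\hat L_\mu,\qquad
\widehat\gamma_\sigma=\hat L_F^\pl+\gamma_2\Delta_\Theta\hat L_F .
\]
The sum $\bar\Delta_1+\bar\Delta_2\sqrt{R'}+\bar\Delta_3R'$ is $2\Delta_X$ with $\mathfrak p'$ in place of $c'$. Moreover,
\begin{gather*}
\gamma_2\ge k_0(0)\ge\frac{\lambda_sT_s}{e^{\lambda_sT_s}-1}\ge\theta,\\
\gamma''\ge\mathfrak p'\gamma_2'+2\mathfrak p''\sqrt{1-e^{-2\omega T_s}}\ge c'\big(\gamma_2'+\sqrt{1-e^{-4\omega T_s}}\big).
\end{gather*}
Comparing with \eqref{eq:epsilons} term by term finishes the proof.
\end{proof}

\subsection{The Extra Factor of the Sampling Period}

\begin{proposition}\label{prop:counter}
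Without correction (b) of Remark~\ref{rem:misprints}, Theorem~4.1 of \cite{GKH} is false.
\end{proposition}

\begin{proof}
Take $n=m=2$ and $\sfp=1$, and identify $\mathbb R^2$ with $\mathbb C$. For small $\nu,h>0$, let
\begin{gather*}
f=\frac{(2\pi\mathrm i-\nu)x}{h},\quad\Lambda_\mu=\frac{2\nu x}{h},\quad g=\mathbb I_2,\quad p=\Lambda_\sigma=0,\quad x_0=1,\quad x_0^\star=0,\\
T_s=h,\qquad\omega=40/h,\qquad\lambda=\lambda_s=\nu/h .
\end{gather*}
All assumptions of \cite{GKH} hold with $\Delta_g=\Delta_\Theta=\sqrt2$, $\Delta_f=L_f=7/h$,
\[
\Delta_\mu=\Delta_\mu^\pl=L_\mu=L_\mu^\pl=2\nu/h,\qquad\Delta_{\dot g}=\Delta_\mu^\perp=L_\mu^\perp=\nu^2/h,
\]
and all other bounds equal to $1$.

As $\varrho_j\to\infty$, the ratio $\bar\Phi_j/\varrho_j^2$ tends to
\[
\frac{\Delta_gL_\mu L_f}{\lambda\omega}+O(\nu)=\frac{7\sqrt2}{20}+O(\nu),\qquad j=r,a.
\]
As $\varrho_a\to\infty$ with $\varrho_r$ fixed, the limits of $\Upsilon_{a_1}/\varrho_a^2$ and $\Upsilon_{a_3}/\varrho_a^2$ are $O(\nu)$. The limit of $\Upsilon_{a_2}/\varrho_a^2$ is $O(\Delta_{\mu_3}/\lambda)$, which is $O(h+\nu)$ for the printed $\Delta_{\mu_3}$. The implied constants are absolute, and $7\sqrt2/20<1/2$. So, for small $\nu$ and $h$, all the printed conditions hold once $\varrho_r$ and then $\varrho_a$ are large. These radii do not depend on $T$.

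However, $X$ is unbounded. In the time variable $t/h$, \eqref{eq:estimate} shows that $(x,a,b)=(X,hU,h\hat\Lambda)$ satisfies, on $[k,k+1)$,
\[
\dot x=(2\pi\mathrm i+\nu)x+a,\qquad\dot a=-40(a+b_k),\qquad
b_{k+1}=2\nu\int_0^1\frac{\nu e^{-\nu(1-s)}}{e^\nu-1}\,x_{k+s}\,ds .
\]
The one-period map $\Pi_\nu$ is linear on $\mathbb C^3$, independent of $h$, and analytic in $\nu$ near $0$. The matrix $\Pi_0$ is upper triangular with diagonal $(1,e^{-40},0)$. Let $e_1=(1,0,0)^\top$, which is the initial state. Since $\int_0^1e^{2\pi\mathrm is}ds=0$, we have $\Pi_\nu e_1=(1+\nu)e_1+O(\nu^2)$.

The simple eigenvalue $1$ of $\Pi_0$ continues to an eigenvalue $z_\nu$ of $\Pi_\nu$, with a left eigenvector $\ell_\nu$ that is continuous in $\nu$ and satisfies $\ell_\nu e_1=1$. Thus $z_\nu=\ell_\nu\Pi_\nu e_1=1+\nu+O(\nu^2)$, and $\ell_\nu\Pi_\nu^ke_1=z_\nu^k$ is unbounded for small $\nu>0$. If $x$ were bounded, then $b$ and $a$ would be bounded too. Hence $\mathsf W_2(\mathbb X_t,\mathbb X_t^\star)=|X_t|$ is unbounded, and the uniform bound fails for large $T$.
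\end{proof}

\section{Technical Results}\label{app:technical}

We use the Burkholder--Davis--Gundy (BDG) inequality
\[
\Big\|\sup_{t\le T}\Big|\int_0^tJ\,dB\Big|\Big\|_q\le C_q\Big\|\Big(\int_0^T|J|^2ds\Big)^{1/2}\Big\|_q,\qquad q\ge1,
\]
only to establish integrability. When its right side is finite, the stochastic integral is a martingale.

\begin{lemma}[cf.\ \cite{Za}]\label{lem:zakai}
If $q\ge2$, $J$ is progressively measurable and $\sup_{s\le T}|J_s|\in L_q$, then \eqref{eq:zakai} holds for $t\le T$.
\end{lemma}

\begin{proof}
Let $Y_t=\int_0^tJ\,dB$ and $\mu(t)=\mathbb E|Y_t|^q$. By BDG, $\sup|Y|\in L_q$, and the stochastic term in It\^o's formula for $|Y|^q$ has mean zero. So $\mu$ is absolutely continuous, and H\"older's inequality gives
\[
\mu'\le\tfrac{q(q-1)}2\,\mathbb E\big[|Y|^{q-2}|J|^2\big]\le\tfrac{q(q-1)}2\,\mu^{1-2/q}\|J\|_q^2 .
\]
For $z>0$ it follows that $((\mu+z)^{2/q})'\le(q-1)\|J\|_q^2$. Integrate and let $z\downarrow0$.
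\end{proof}

\begin{lemma}\label{lem:moments}
Let Assumptions~\ref{as:nominal} and~\ref{as:true} hold, and let $x_0,x_0^\star\in L_{2\sfp}$. Then $X$, $U$, $X^\star$ and $X^r$ are admissible. So are $u[y]$ and $\int_0^\cdot d\Sigma[y]$ for every continuous admissible $y$.
\end{lemma}

\begin{proof}
Let $Y$ be an It\^o process on $[a,b]$ with $Y_a\in L_{2\sfp}$, whose drift and diffusion are bounded by $\zeta+C|Y_t|$ for some $\zeta\in L_{2\sfp}$. Stop $Y$ when $|Y-Y_a|$ reaches a given level. By BDG, $\mu(t)=\mathbb E\sup_{a\le s\le t}|Y_s|^{2\sfp}$ satisfies $\mu(t)\le C'(1+\int_a^t\mu)$ for the stopped process, with $C'$ independent of the level. Gronwall's inequality and monotone convergence give $\sup_{[a,b]}|Y|\in L_{2\sfp}$.

This applies directly to $X^\star$, $(X^r,u[X^r])$, $u[y]$ and $\int_0^\cdot d\Sigma[y]$. For $X$, use induction over the sampling intervals. If $\sup_{t\le t_i}|X_t|\in L_{2\sfp}$, then \eqref{eq:estimate} and BDG give
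\[
\sup_{t\le t_{i+1}}|U_t|\le\max_{l\le i}|\hat\Lambda^\pl_{t_l}|\in L_{2\sfp}.
\]
The first paragraph then applies to $X$ on $[t_i,t_{i+1}]$.
\end{proof}

\end{document}
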